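# Input-output stability of locally competitive algorithms for arbitrary dictionaries and arbitrary switching

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally competitive algorithms (LCAs) are neural circuits meant to compute sparse codes of changing stimuli. Existing guarantees of their input-output stability need the active dictionary elements to remain linearly independent, together with either slow switching or a restricted isometry property. We remove these hypotheses. For every unit-norm overcomplete dictionary, and every activation whose output lies between zero and its input, a bounded stimulus produces a bounded state however the active set switches. The bound is linear in the stimulus amplitude and is governed by an explicit ratio of determinants $\kappa$. For soft thresholding it also bounds, for all time, the difference between the responses to two stimuli. Two lower bounds show what cannot be improved in the worst case. Each applies to the gain under hard thresholding and to the incremental gain under soft thresholding. In every fixed even dimension $N\ge4$, there is a family of dictionaries on which these gains have exact order $\kappa\asymp\sigma^{-N/2}$, where $\sigma$ is the least singular value of any basis in the dictionary. There are also dictionaries with constant frame bounds and $\sigma\ge 1/(5N)$ for which both gains are exponential in $N$.

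## 1 Introduction

A sparse code describes a stimulus with a few elements of an overcomplete dictionary. The locally competitive algorithms of Rozell et al. (2008) compute such codes with leaky integrators that inhibit one another through a threshold. A circuit of this kind runs indefinitely on a stimulus that never settles, so its state should remain bounded whenever the stimulus does.

Overcompleteness makes this difficult to guarantee. A linearly dependent group of nodes can carry large coefficients that cancel in the reconstruction, and a hard threshold exerts no restoring force on them. The stability theorem of Rozell et al. (2008) excludes this situation by assumption. It requires that 1) the active dictionary elements are always linearly independent, and 2) the average time between changes of the active set exceeds an unspecified constant. Both are conditions on the unknown trajectory, and those authors report that the first can fail in simulation.

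This paper proves input-output stability without either condition and examines the size of the resulting gain. First, we bound the state for every unit-norm spanning dictionary and every bounded input, assuming only that each node's output lies between zero and its internal state. Next, we deduce that the soft-thresholding circuit is a Lipschitz map from input signals to state signals, uniformly in time and in signal amplitude. Finally, we construct inputs that drive the circuit far into the nullspace of the dictionary. They show that, in the worst case, the determinant ratio in our bound has the right order and an exponential dependence on dimension is unavoidable.

## 2 Background and related work

### 2.1 Locally competitive algorithms

Let $\Phi=[\phi_1,\dots,\phi_M]$ have $M>N$ unit-norm columns spanning $\mathbb R^N$, and let $G=\Phi^\top\Phi$. An LCA with stimulus $s(t)$, internal state $u(t)$ and output $a(t)$ obeys

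$$\tau\dot u=\Phi^\top(s-\Phi a)-w,\qquad w=u-a. \tag{1}$$

We measure time so that $\tau=1$. The output is usually $a_m=T_\lambda(u_m)$ for an *ideal threshold*. This function vanishes for $|u_m|<\lambda$ and equals $u_m-\alpha\lambda\operatorname{sign}u_m$ otherwise, where $\lambda>0$ and $0\le\alpha\le1$. The case $\alpha=0$ is the hard-thresholding LCA (HLCA), and $\alpha=1$ is the soft-thresholding LCA (SLCA).

We write $\|\cdot\|$ for the Euclidean and operator norms, $|\cdot|_\infty$ for the largest entry of a vector in magnitude, and $\|s\|_\infty=\operatorname{ess\,sup}_t\|s(t)\|$. The frame bounds $\eta_{\min}$ and $\eta_{\max}$ are the extreme eigenvalues of $\Phi\Phi^\top$. We set $\beta=\sqrt{\eta_{\max}}+1/\sqrt{\eta_{\min}}$. The coherence is $\mu=\max_{m\ne n}|G_{mn}|$. A *basis* is a set $\mathcal B$ of $N$ indices for which the submatrix $\Phi_{\mathcal B}$ is invertible, and $\sigma$ is the smallest singular value among these submatrices.

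### 2.2 Stability of LCAs

Rozell et al. (2008) call linear independence of the active elements the *stability criterion*. Under this criterion they view the HLCA as a switched system with stable linear modes. They then obtain input-output stability from the average dwell time theorem of Hespanha and Morse (1999).

Most later work treats a constant stimulus and a continuous threshold, and proves convergence (Balavoine et al., 2012; Tang, 2016; Centorrino et al., 2024). For changing stimuli, the strongest result we know is the tracking theorem of Balavoine et al. (2015). It treats the SLCA under a restricted isometry property (RIP), with a threshold large enough to keep the active set small. Contraction theory applies to more general networks (Centorrino et al., 2023), but its rate is zero for an overcomplete dictionary.

### 2.3 Other related work

Motion in the nullspace of $\Phi$ resembles a relaxation method applied to an inconsistent linear system. Such methods have bounded iterates (Block and Levin, 1970; Aharoni et al., 1984), with quantitative bounds given by Amaldi and Hauser (2005) and Harks (2026). Related invariant sets yield Lipschitz estimates for polyhedral Skorokhod problems (Dupuis and Ishii, 1991; Krejčí and Vladimirov, 2001). Our Lyapunov function belongs to this tradition. Appendix A separates its known and new ingredients.

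## 3 Stability for arbitrary dictionaries

### 3.1 Bounds on the internal state

We need only the *sector condition*

$$a_m w_m\ge0\quad\text{for every }m, \tag{2}$$

which says that $a_m$ lies between $0$ and $u_m$. A *trajectory* is a locally absolutely continuous $u$ and a measurable $a$ satisfying (1) and (2) almost everywhere on a time interval starting at $0$. Inputs are measurable and bounded.

This definition includes every ideal threshold and its rectified version. It includes Filippov solutions, in which $a_m$ takes intermediate values at a discontinuity (Filippov, 1988). It also includes the switched linear system $a=(I-D(t))u$ for any measurable diagonal $D(t)$ with entries in $[0,1]$.

The dictionary enters through its frame bounds and the ratio

$$\kappa=\frac{\sqrt{\det(\Phi\Phi^\top)}}{\min_{\mathcal B}|\det\Phi_{\mathcal B}|}.$$

The minimum runs over bases only, so $\kappa$ is finite even if the dictionary has repeated or dependent elements.

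**Theorem 1.** *Every trajectory satisfies, at all times,*

$$\|u(t)\|^2\le(1+\eta_{\max})\Big[\|u(0)\|^2+2^{M-N}\kappa^2\big(1+\eta_{\min}^{-1}\big)\|s\|_\infty^2\Big]. \tag{3}$$

The factor $2^{M-N}$ can be dropped when the threshold removes only a bounded amount from the state. Let $P$ be the orthogonal projector onto $\ker\Phi$.

**Theorem 2.** *If a trajectory has $\|w\|_\infty\le W$, then*

$$\|u(t)\|^2\le\|Pu(0)\|^2+\kappa^2\max\Big\{\|(I-P)u(0)\|,\ \frac{\|s\|_\infty+\beta W}{\sqrt{\eta_{\min}}}\Big\}^2 .$$

Both theorems are proved in Appendix C. The Lyapunov function is a maximum of quadratics indexed by the spanning subdictionaries, each raised by a ratio of determinants. These offsets ensure that the leak $-w$ cannot increase a quadratic that attains the maximum.

The initial state cannot be forgotten in general. A nullspace vector whose nonzero entries all exceed the threshold is an HLCA equilibrium for $s=0$. When the stability criterion does hold, forgetting is exponential and still requires no dwell time (Appendix B).

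**Proposition 3.** *Suppose that along a trajectory the vectors $\{\phi_m:a_m(t)\ne0\}$ are linearly independent for almost every $t$. With $\omega=(1+\sqrt{1+\eta_{\max}}/\sigma)^{-2}$,*

$$\|u(t)\|^2\le(1+\eta_{\max})\Big[e^{-\omega t}\|u(0)\|^2+\int_0^te^{-\omega(t-t')}\|s(t')\|^2\,dt'\Big].$$

### 3.2 Special case: soft thresholding

Suppose the activation is nondecreasing and 1-Lipschitz. The difference of two solutions then satisfies (1) and (2), so Theorem 1 applies to it.

**Corollary 4.** *For a nondecreasing 1-Lipschitz activation, let $u$ and $\bar u$ be responses to $s$ and $\bar s$. Then (3) holds with $u-\bar u$ and $s-\bar s$ in place of $u$ and $s$.*

Persistent small input noise therefore has a uniformly small effect on the SLCA, whatever the amplitude, sparsity or speed of the stimulus. Define the *incremental gain* $\Gamma_S$ as the supremum of $\|u(t)-\bar u(t)\|/\|s-\bar s\|_\infty$ over all times and all pairs of SLCA responses starting at zero. Corollary 4 gives

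$$\Gamma_S\le 2^{(M-N)/2}\sqrt{(1+\eta_{\max})(1+\eta_{\min}^{-1})}\;\kappa. \tag{4}$$

### 3.3 Special case: hard thresholding

Define the *gain* $\Gamma_H$ as the supremum of $\|u(t)\|/\|s\|_\infty$ over all times and all HLCA responses starting at zero, Filippov solutions included. By scaling, neither $\Gamma_H$ nor $\Gamma_S$ depends on $\lambda$.

**Corollary 5.** $\ \Gamma_H\le\kappa\,(1+\beta\sqrt M)/\sqrt{\eta_{\min}}$.

To see this, suppose first that $\|s\|_\infty\ge\lambda$. Theorem 2 then applies with $W=\lambda\sqrt M\le\sqrt M\|s\|_\infty$. If instead $\|s\|_\infty<\lambda$, the subthreshold equation $\dot u=\Phi^\top s-u$ keeps every node below threshold. It gives $\|u\|\le\sqrt{\eta_{\max}}\|s\|_\infty$, which suffices because $\kappa\ge1$ and $\eta_{\min}\le M$.

## 4 Properties of the LCA gain

### 4.1 A lower bound

The stimulus has no direct effect on the nullspace component $x=Pu$, since $\dot x=-Pw$. However, it selects which nodes are below threshold. When $|x_m|$ is small, a bounded stimulus can bring node $m$ below threshold and use its leak to move $x$ in either direction along $Pe_m$, where $e_m$ is the $m$th coordinate vector. Repeating these moves in a suitable order produces a large state.

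To quantify the effect, choose a basis and list the remaining $n=M-N$ indices in some order as $\mathcal T$. Factor the corresponding principal submatrix of $P$ as $P_{\mathcal{TT}}=AA^\top$, with $A$ lower triangular and positive on the diagonal. Define

$$R_j=\frac1{A_{jj}}\Big(1+\sum_{i<j}|A_{ji}|R_i\Big),\qquad j=1,\dots,n. \tag{5}$$

Let $\rho$ be the largest value of $\|(R_1,\dots,R_n)\|$ over all bases and orders. Put $C_0=16\eta_{\max}+\beta$.

**Theorem 6.** *If $\mu<1$, then*

$$\min\{\Gamma_H,\Gamma_S\}\ \ge\ \frac{\rho}{C_0}\ \ge\ \frac{\sqrt{\eta_{\min}}}{C_0\,\sigma}.$$

*More precisely, let $\rho'<\rho$ and $0<\lambda\le\sqrt{1-\mu}/(1000M^5)$. Then some piecewise smooth input with $\|s\|_\infty\le C_0$ has an HLCA response that starts at zero, crosses threshold finitely often, and reaches $\|u\|>\rho'$.*

The proof is in Appendix D. The absolute values in (5) are the source of the growth: by acting on nodes at different times, the input adds up contributions that would cancel in a single linear solve. Since $\|a\|\ge\|u\|-\lambda\sqrt M$, the HLCA output becomes large as well.

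### 4.2 Dependence on conditioning and dimension

Under the stability criterion and with fixed frame bounds, Proposition 3 gives a gain of $O(1/\sigma)$. The unrestricted gain can be much larger.

**Theorem 7.**

*(a) For every $N\ge3$ there is a dictionary with $M=2N-1$, $\mu=11/12$, frame bounds in $[1/23,575]$ and $\sigma\ge1/(5N)$, such that*

$$c\,(4/3)^N\le\Gamma_H,\Gamma_S\le C^N$$

*for absolute constants $c,C>0$.*

*(b) For every even $N\ge4$ there is a family of dictionaries with $M=2N$, frame bounds in $[1,N+1]$ and coherence bounded away from $1$, along which $\sigma\to0$ and*

$$\Gamma_H\asymp\Gamma_S\asymp\kappa\asymp\sigma^{-N/2}.$$

*The implied constants depend only on $N$.*

Appendix E constructs both families. By part (a), no bound polynomial in $M$, $1/\sigma$, $\eta_{\max}$ and $1/\eta_{\min}$ holds for all dictionaries. By part (b), $\kappa$ cannot be replaced by a smaller power of $\kappa$ in (3), (4) or Corollary 5, even at the cost of a factor depending on the dimensions.

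## 5 Conclusions and future work

An LCA satisfying the sector condition is input-output stable on every unit-norm spanning dictionary, at any switching rate. Linear independence of the active elements is not needed for stability, but it can change the gain greatly. On the dictionaries of Theorem 7(a), HLCA trajectories that respect it have gain $O(N)$, while others have gain exponential in $N$.

Three questions remain open here. We do not know whether the factor $2^{M-N}$ in Theorem 1 is needed in addition to $\kappa^2$. Our bounds match on particular families but do not determine the gain of each individual dictionary. Finally, the inputs of Theorem 6 are adversarial and keep almost every node active, so natural stimuli may see much smaller gains.

## A Detailed comparison to closely related results

The input-output theorem of Rozell et al. (2008, Appendix D.2) concerns the HLCA with piecewise constant inputs. Proposition 3 keeps its stability criterion and removes its dwell time, although our explicit decay rate may be smaller than the rates available under slow switching. Theorem 1 removes both hypotheses.

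Balavoine et al. (2015, Theorem 2) bound the distance from the SLCA output to a moving sparse target. That is a recovery guarantee, which cannot hold for arbitrary dictionaries. Corollary 4 instead compares two responses. It needs no RIP, sparsity, bound on derivatives, or relation between threshold and amplitude.

Centorrino et al. (2023) construct weighted Euclidean norms for symmetric networks with slope-restricted activations. Their contraction rate is one minus the largest eigenvalue of the weight matrix. For the LCA that matrix is $I-G$, so the rate vanishes and the resulting perturbation bounds grow with time. The quadratic in Appendix B is of this known kind, as in the circle criterion (Khalil, 2002). It too is insufficient on its own.

Amaldi and Hauser (2005) bound relaxation methods with bounded steps by using intersections of Euclidean cylinders. The sublevel sets in Appendix C have this form, and Theorem 2 is a continuous-time relative of their result. The new ingredients are the determinantal offsets and the coupling of the cylinders to a dissipative ellipsoid. This coupling yields Theorem 1, where neither $w$ nor the component of $u$ outside the nullspace is bounded in advance.

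Recursion (5) inverts the comparison matrix of $A$, a standard object in error analysis (Higham, 2002). Entrywise absolute values play a similar role in chaotic relaxation (Chazan and Miranker, 1969). Appendix D shows that the LCA realizes this growth through its input alone.

## B A dissipation identity

Let $y=(I+G)^{-1}u$, $z=\Phi y$ and

$$U=\langle u,y\rangle=\|y\|^2+\|z\|^2,\qquad\text{so that}\qquad \frac{\|u\|^2}{1+\eta_{\max}}\le U\le\|u\|^2. \tag{6}$$

By (1), $\tfrac12\dot U=\langle z,s\rangle-\langle Gy,a\rangle-\langle y,w\rangle$. Substituting $Gy=a+w-y$ here and in $\|z\|^2=\langle y,Gy\rangle$ gives

$$\tfrac12\dot U=\langle z,s\rangle-\|z\|^2-\|a-y\|^2-\langle a,w\rangle. \tag{7}$$

By (2), $\langle a,w\rangle\ge0$.

*Proof of Proposition 3.* Put $\Delta=(\|z\|^2+\|a-y\|^2)^{1/2}$. The support of $a$ extends to a basis, so

$$\sigma\|a\|\le\|\Phi a\|\le\|z\|+\sqrt{\eta_{\max}}\|a-y\|\le\sqrt{1+\eta_{\max}}\,\Delta .$$

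Hence $\sqrt U=\|(y,z)\|\le\|a\|+\Delta\le\Delta/\sqrt\omega$. Identity (7) now gives

$$\dot U\le2\Delta\|s\|-2\Delta^2\le\|s\|^2-\Delta^2\le\|s\|^2-\omega U.$$

Integrate and apply (6). ∎

## C Upper bounds

### C.1 The Lyapunov function

Call $\mathcal S\subseteq\{1,\dots,M\}$ *spanning* if $\Phi_{\mathcal S}$ has rank $N$. Let $P_{\mathcal S}$ be the orthogonal projector onto the vectors in $\ker\Phi$ supported on $\mathcal S$. For $\theta\in\{0,1\}$, $\delta\ge0$ and spanning $\mathcal S$, define

$$V_{\mathcal S}(u)=\|P_{\mathcal S}u\|^2+c_{\mathcal S},\qquad c_{\mathcal S}=\delta^2(1+\theta)^{M-|\mathcal S|}\,\frac{\det(\Phi\Phi^\top)}{\det(\Phi_{\mathcal S}\Phi_{\mathcal S}^\top)}.$$

The full index set gives $\|Pu\|^2+\delta^2$. Every spanning set contains a basis, so the Cauchy–Binet formula yields

$$V_{\mathcal S}(u)\le\|Pu\|^2+(1+\theta)^{M-N}\kappa^2\delta^2. \tag{8}$$

**Lemma 8.** *Let $Q=(I+\theta G)^{-1}$. Suppose that $\mathcal S$ maximizes $V_{\mathcal S}(u)$ among spanning sets and that $V_{\mathcal S}(u)\ge\langle u,Qu\rangle$. Then $u_m(P_{\mathcal S}u)_m\ge0$ for every $m$.*

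*Proof.* Write $p=P_{\mathcal S}u$ and $v=u-p$, and fix $m$ with $p_m\neq0$. Then $m\in\mathcal S$ and $h=\|P_{\mathcal S}e_m\|^2>0$. We show that $|v_m|\le|p_m|$.

The matrix determinant lemma gives

$$h=1-\phi_m^\top(\Phi_{\mathcal S}\Phi_{\mathcal S}^\top)^{-1}\phi_m=\frac{\det(\Phi_{\mathcal S\setminus m}\Phi_{\mathcal S\setminus m}^\top)}{\det(\Phi_{\mathcal S}\Phi_{\mathcal S}^\top)}.$$

Thus $\mathcal S\setminus m$ is spanning and $c_{\mathcal S\setminus m}=(1+\theta)c_{\mathcal S}/h$. The range of $P_{\mathcal S\setminus m}$ is the orthogonal complement of $P_{\mathcal S}e_m$ within the range of $P_{\mathcal S}$. Therefore $\|P_{\mathcal S\setminus m}u\|^2=\|p\|^2-p_m^2/h$, and $V_{\mathcal S}\ge V_{\mathcal S\setminus m}$ becomes

$$p_m^2\ge(1+\theta-h)\,c_{\mathcal S}.$$

Since $Qp=p$ and $p\perp v$, we have $\langle u,Qu\rangle=\|p\|^2+\langle v,Qv\rangle$. The second hypothesis therefore says that $\langle v,Qv\rangle\le c_{\mathcal S}$. Put $f=e_m-P_{\mathcal S}e_m$. Then $v_m=\langle f,v\rangle$ and

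$$\langle f,Q^{-1}f\rangle=\|f\|^2+\theta\|\phi_m\|^2=1-h+\theta.$$

By Cauchy–Schwarz, $v_m^2\le(1+\theta-h)c_{\mathcal S}\le p_m^2$. ∎

By (2), each $w_m$ is a nonnegative multiple of $u_m$. Also $\Phi P_{\mathcal S}=0$. At almost every time when the hypotheses of Lemma 8 hold, we thus have

$$\dot V_{\mathcal S}=2\langle P_{\mathcal S}u,\dot u\rangle=-2\langle P_{\mathcal S}u,w\rangle\le0. \tag{9}$$

We will also use an elementary fact. A maximum of finitely many absolutely continuous functions is absolutely continuous, and at almost every time its derivative equals that of each function attaining it.

### C.2 Proof of Theorem 1

Take $\theta=1$ and $\delta^2=(1+\eta_{\min}^{-1})\|s\|_\infty^2$. Set $V=\max\{U,\max_{\mathcal S}V_{\mathcal S}\}$. If some $V_{\mathcal S}$ attains this maximum, (9) applies.

If $U$ attains it, then $U-\|Pu\|^2\ge\delta^2$. Let $\hat u_i$ be the coordinates of $u$ in an orthonormal eigenbasis of $G$, with eigenvalues $g_i$. Then

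$$\|z\|^2=\sum_{g_i>0}\frac{g_i\hat u_i^2}{(1+g_i)^2}\ge\frac{\eta_{\min}}{1+\eta_{\min}}\big(U-\|Pu\|^2\big)\ge\|s\|_\infty^2 ,$$

and (7) gives $\dot U\le0$.

So $V$ is nonincreasing. By (6) and (8),

$$U(t)\le V(0)\le\|u(0)\|^2+2^{M-N}\kappa^2\delta^2.$$

A second use of (6) gives (3). ∎

### C.3 Proof of Theorem 2

Let $r=(I-P)u$, and let $\delta$ be the maximum appearing in the theorem. We have $\Phi a=\Phi r-\Phi w$ and $\|\Phi r\|\ge\sqrt{\eta_{\min}}\|r\|$. Hence

$$\tfrac12\tfrac{d}{dt}\|r\|^2=\langle\Phi r,s-\Phi r+\Phi w\rangle-\langle r,w\rangle\le\|\Phi r\|\big(\|s\|_\infty+\beta W-\|\Phi r\|\big).$$

This is nonpositive when $\|r\|\ge\delta$, so $\|r(t)\|\le\delta$ at all times.

Take $\theta=0$ and $V=\max_{\mathcal S}V_{\mathcal S}$. Then $V\ge\|Pu\|^2+\delta^2\ge\|u\|^2$ along the trajectory, so Lemma 8 applies to every maximizer. By (9), $V$ is nonincreasing, and (8) completes the proof. ∎

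## D Lower bounds

This appendix proves Theorem 6. Write $p_m=Pe_m$.

### D.1 Reachable points in the nullspace

Let $\mathcal T=(m_1,\dots,m_n)$ be the complement of a basis $\mathcal B$, and put $Z=\Phi_{\mathcal B}^{-1}\Phi_{\mathcal T}$. In coordinates $(\mathcal B,\mathcal T)$, the nullspace is $\{(-Zv,v):v\in\mathbb R^n\}$. It follows that

$$AA^\top=P_{\mathcal{TT}}=(I+Z^\top Z)^{-1}. \tag{10}$$

Forward substitution gives $|(A^{-1}b)_j|\le R_j$ whenever $|b|_\infty\le1$. Hence

$$\|R\|^2\ge\|A^{-1}\|^2=1+\|Z\|^2=\|\Phi_{\mathcal B}^{-1}\Phi\|^2\ge\eta_{\min}\|\Phi_{\mathcal B}^{-1}\|^2 .$$

This proves $\rho\ge\sqrt{\eta_{\min}}/\sigma$.

A *move* replaces $x\in\ker\Phi$ by $x'=x-bp_m$, where $b\in\mathbb R$ and $|x_m|,|x'_m|\le1$. Moves are reversible, and any move can be subdivided into moves with arbitrarily small $|b|$.

**Lemma 9.** *Let $\rho'<\rho$. From any $x\in\ker\Phi$ with $\|x\|<1$, finitely many moves lead to a point of norm greater than $\rho'$.*

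*Proof.* Choose $\mathcal T$ attaining $\rho$. Gram–Schmidt gives an orthonormal basis $q_1,\dots,q_n$ of $\ker\Phi$ with $p_{m_j}=\sum_{i\le j}A_{ji}q_i$. In the coordinates $\xi_i=\langle q_i,x\rangle$ we have $x_{m_j}=\sum_{i\le j}A_{ji}\xi_i$. Let $X$ be the open box $\{|\xi_i|<R_i\text{ for all }i\}$.

We show by induction on $j$ that two points of $X$ agreeing in all coordinates after the $j$th are joined by moves. This is trivial for $j=0$. For the inductive step, fix the coordinates after the $j$th. Points with the same $\xi_j$ are joined by hypothesis, so being joined defines an equivalence relation on the values $\xi_j\in(-R_j,R_j)$.

Given such a value, set $\xi_i=-\operatorname{sign}(A_{ji})R_i\xi_j/R_j$ for $i<j$. This point lies in $X$, and (5) gives $x_{m_j}=\xi_j/R_j\in(-1,1)$. Every small displacement along $p_{m_j}$ is therefore a move within $X$. It preserves the later coordinates and changes $\xi_j$ at the nonzero rate $A_{jj}$. Thus every equivalence class is open. Since an interval is connected, there is only one class.

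All points of $X$ are therefore joined. Since $A_{jj}\le1$, we have $R_j\ge1$, so $X$ contains the starting point. It also contains points of norm arbitrarily close to $\rho$. ∎

### D.2 Recovering an input from a path

Write $u=x+\Phi^\top c$ with $x\in\ker\Phi$ and $c\in\mathbb R^N$. Suppose a Lipschitz path $u$ and a signal $w=u-a$ satisfy $\dot x=-Pw$. Then (1) holds with

$$s=\Phi\Phi^\top c+\dot c+\big((\Phi\Phi^\top)^{-1}-I\big)\Phi w. \tag{11}$$

Indeed, this choice gives $\Phi^\top(s-\Phi a)-w=\Phi^\top\dot c-Pw$. Because $\eta_{\max}\ge1$,

$$\|c\|\le6,\quad\|\dot c\|\le10,\quad\|w\|\le1\quad\Longrightarrow\quad\|s\|\le C_0. \tag{12}$$

### D.3 Hard thresholding

Let $F(u)=u-T_\lambda(u)$, an odd function applied entrywise. Put $\nu=1/(8MN)$. The assumed bound on $\lambda$ gives $8\lambda\le\nu$ and $\lambda\sqrt M<\nu$. Call a state *parked* if $\|c\|\le5$ and $|u_j|\ge\nu$ for all $j$.

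We first reach a parked state with $\|x\|<1$. We then show how to carry out any move with $0<|b|\le\lambda/2$, beginning and ending at parked states. Every path will satisfy $\dot x=-PF(u)$ and the bounds in (12). Lemma 9 then proves the HLCA claims.

We use a random vector $g$, uniform on $[-N^{-1/2},N^{-1/2}]^N$, so that $\|g\|\le1$. Any $f\ne0$ has an entry of magnitude at least $\|f\|/\sqrt N$. Conditioning on the other entries of $g$ shows that, for every real $k$,

$$\Pr\big(|\langle f,g\rangle-k|\le\epsilon\big)\le N\epsilon/\|f\|. \tag{13}$$

*Leaving the origin.* By (13), some $g$ has $|\langle\phi_j,g\rangle|\ge2\nu$ for all $j$. Solve $\dot u=\Phi^\top g-PF(u)$ on $[0,1]$ with $u(0)=0$. Since $\|PF(u)\|\le\lambda\sqrt M<\nu$, each $|u_j|$ increases at speed at least $\nu$. Each node therefore crosses threshold exactly once, and the solution is obtained by concatenating finitely many linear flows. Here $c(t)=tg$, and the final state is parked with $\|x\|<1$.

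*Choosing a segment.* Let $u^0=x+\Phi^\top c^0$ be parked, with $|x_m|\le1$. For a new random $g$, set

$$c^1=-3\operatorname{sign}(u^0_m)\phi_m+g,\qquad u^1=x+\Phi^\top c^1,\qquad \ell(t)=(1-t)u^0+tu^1.$$

Then $\|c^1\|\le4$ and $\|c^1-c^0\|\le9$. Also $u^1_m$ has magnitude at least $1$ and sign opposite to $u^0_m$. We claim that some $g$ satisfies both of the following:

1. $|u^1_j|\ge2\nu$ for all $j$.
2. At each $t\in[0,1]$, at most one $j$ has $|\ell_j(t)|\le4\lambda$.

By (13), the first property fails with probability at most $2MN\nu=1/4$. Suppose the second fails at time $t$ for a pair $i\ne j$. Then $9t\ge\nu-4\lambda\ge\nu/2$, and

$$|u^0_ju^1_i-u^0_iu^1_j|=\frac{|u^0_j\ell_i(t)-u^0_i\ell_j(t)|}{t}\le\frac{72\lambda}{\nu}\big(|u^0_i|+|u^0_j|\big).$$

The quantity $u^0_ju^1_i-u^0_iu^1_j$ is affine in $g$, with gradient $f=u^0_j\phi_i-u^0_i\phi_j$. This gradient satisfies $\|f\|\ge\sqrt{(1-\mu)/2}\,(|u^0_i|+|u^0_j|)$. Summing (13) over pairs bounds the failure probability by

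$$\frac{M^2}{2}\cdot\frac{72\sqrt2\,N\lambda}{\nu\sqrt{1-\mu}}\le\frac{408\,M^3N^2\lambda}{\sqrt{1-\mu}}<\frac12 .$$

This proves the claim. Fix such a $g$.

*Carrying out the move.* Define an auxiliary path $v$ that follows $\ell$ with one interruption. When $\ell_m$ reaches $\tfrac\lambda2\operatorname{sign}b$, pause the parameter of $\ell$ for a time $2|b|/\lambda$. During the pause let

$$\dot v=-\tfrac\lambda2\operatorname{sign}(b)\,d_m,\qquad\text{where } d_j=p_j-P_{jj}\Phi^\top\phi_j .$$

Afterwards continue along $\ell-bd_m$. The vectors $d_j$ satisfy $(d_j)_j=0$, $Pd_j=p_j$ and $|d_j|_\infty\le2$. Thus $v_m$ is constant during the pause, and $v$ always lies within $\lambda$ of the corresponding point of $\ell$ in each entry. By property 2, whenever $|v_j|\le\lambda$, all other entries of $v$ exceed $3\lambda$ in magnitude.

Let $J_j(t)$ be the integral of $F(v_j)$ up to time $t$, omitting the pause. With the pause omitted, each visit of $v_j$ to $(-\lambda,\lambda)$ is a complete crossing at constant speed, lasting at most one time unit. Since $F$ is odd, $J_j=0$ whenever $|v_j|\ge\lambda$, and $|J_j|\le\lambda/2$ always. Define

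$$u(t)=v(t)-\sum_jJ_j(t)\,d_j.$$

At most one term of the sum is nonzero at any time. That term leaves its own entry unchanged and shifts the others by at most $\lambda$. Hence $F(u)=F(v)$.

Outside the pause, $P\dot v=0$, so $P\dot u=-\sum_jF(v_j)p_j$. During the pause, $P\dot u=-F(v_m)p_m$, and the other entries of $F(v)$ vanish. In both cases $P\dot u=-PF(u)$.

The component of $d_j$ outside the nullspace is $\Phi^\top(-P_{jj}\phi_j)$. Along the path we therefore have $\|c\|\le5+\lambda$, $\|\dot c\|\le9+\lambda$ and $\|w\|\le\lambda$. The final state $u^1-bd_m$ has $\|c\|\le4+\lambda$ and entries of magnitude at least $2\nu-\lambda$, so it is parked. Its nullspace component is $x-bp_m$. The path is piecewise smooth and has finitely many threshold crossings, as required. ∎

### D.4 Soft thresholding

We realize the moves in a switched linear system, and then approximate that system by a difference of two SLCA responses.

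Fix $\rho'<\rho$. By Lemma 9, choose moves with $|b|\le1$ leading from $0$ to a point of norm greater than $\rho'$. Starting from $x=0$ and $c=0$, give each move two phases of unit length:

- In the first, set $D=0$, hold $x$ fixed, and move $c$ linearly to $(b-x_m)\phi_m$.
- In the second, set $D=e_me_m^\top$, $\dot x=-bp_m$ and $c=(b-x_m(t))\phi_m$.

Put $v=x+\Phi^\top c$ and $w=Dv$. In the second phase $v_m=b$, so $\dot x=-Pw$ throughout. Also $\|c\|\le2$, $\|\dot c\|\le4$ and $\|w\|\le1$. By (11) and (12), there is an input with $\|s\|_\infty\le C_0$ such that

$$\dot v=\Phi^\top s-\big(G(I-D)+D\big)v,\qquad v(0)=0,\qquad\|v(t_*)\|>\rho', \tag{14}$$

where $t_*$ is the total duration.

Now let $F(u)=u-T_\lambda(u)$ for the soft threshold, so that $F$ clips each entry to $[-\lambda,\lambda]$. For each phase choose a vector $g$ such that $\langle\phi_j,g\rangle=0$ exactly when $D_{jj}=1$. This is possible because $\mu<1$. Given $\epsilon>0$, choose a Lipschitz function $\zeta:[0,t_*]\to[0,1]$ that vanishes at integer times and equals $1$ outside a set of measure $\epsilon$. For $\Lambda>0$, solve the Lipschitz system

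$$\dot{\bar x}=-PF(\bar u),\qquad\bar u=\bar x+\Phi^\top\bar c,\qquad\bar c=\zeta(t)\big(\Lambda g(t)-\Phi D(t)\bar x\big),\qquad\bar x(0)=0.$$

By (11), $\bar u$ is the SLCA response from zero to a bounded input $\bar s$. We have $\|\bar x\|\le\lambda\sqrt M\,t_*$ independently of $\Lambda$. For large $\Lambda$ it follows that, wherever $\zeta=1$, we have $\bar u_j=0$ if $D_{jj}=1$ and $|\bar u_j|\ge2\lambda$ otherwise.

Let $u$ be the response from zero to $\bar s+\gamma s$, where $\gamma>0$, and put $\tilde v=(u-\bar u)/\gamma$. By (4), $\|\tilde v\|\le\Gamma_SC_0<\infty$. Choose $\gamma$ so small that $|u-\bar u|_\infty<\lambda$. Then $\tilde v$ solves the differential equation in (14) with $D$ replaced by a measurable diagonal $\tilde D$, which has entries in $[0,1]$ and equals $D$ wherever $\zeta=1$.

The difference $\tilde v-v$ obeys the homogeneous equation for $D$ with forcing $(G-I)(\tilde D-D)\tilde v$. This forcing has $L^1$ norm $O(\epsilon)$. Gronwall's inequality gives $\tilde v(t_*)\to v(t_*)$ as $\epsilon\to0$. Therefore $\Gamma_SC_0\ge\rho'$, and letting $\rho'\uparrow\rho$ completes the proof. ∎

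## E Dictionaries with large gain

### E.1 Proof of Theorem 7(a)

Let $n=N-1$ and $q=11/12$. The $N\times N$ Toeplitz matrix $(q^{|i-j|})$ has symbol $(1-q^2)/(1-2q\cos\vartheta+q^2)$, so its eigenvalues lie in $[1/23,23]$. Let $\Psi=[\psi_0,\dots,\psi_n]$ be a square matrix with this Gram matrix. Append the unit vectors $\chi_j=\sqrt6(\psi_j-\psi_{j-1})$ for $j=1,\dots,n$. The resulting dictionary is

$$\Phi=\Psi\,[\,I,\ \sqrt6E\,],$$

where $E$ is the $N\times n$ incidence matrix of a directed path.

Since $\|E\|\le2$, the frame bounds lie in $[1/23,575]$. Direct calculation gives $|\langle\psi_i,\chi_j\rangle|\le\sqrt6/12$ and, for $i\ne j$, $|\langle\chi_i,\chi_j\rangle|\le1/24$. Hence $\mu=11/12$.

The matrix $[I,E]$ is totally unimodular, meaning that all its minors are $0$ or $\pm1$ (Schrijver, 1986). Each of its bases thus has determinant $\pm1$ and an inverse with entries in $\{0,\pm1\}$. It follows that $\sigma\ge1/(\sqrt{23}\,N)$ and $\kappa\le\det(I+6EE^\top)^{1/2}\le5^N$. The upper bounds now follow from (4) and Corollary 5.

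For the lower bound, let $\mathcal T$ list $\chi_1,\dots,\chi_n$. By (10), $AA^\top=H^{-1}$, where $H=I+6E^\top E$ is tridiagonal with diagonal entries $13$ and off-diagonal entries $-6$. Since $HA=A^{-\top}$ is upper triangular,

$$13A_{ji}=6A_{j-1,i}+6A_{j+1,i}\quad(i<j\le n),\qquad A_{n+1,i}:=0.$$

The solution is $A_{ji}=A_{ii}f_j/f_i$ for $j\ge i$, with $f_j=(3/2)^{n+1-j}-(2/3)^{n+1-j}$.

Setting $Y_j=A_{jj}R_j/f_j$ turns (5) into $Y_j=1/f_j+\sum_{i<j}Y_i$. Thus $Y_n\ge2^{n-2}/f_1$, and

$$\rho\ge R_n\ge f_nY_n\ge\frac56\cdot2^{n-2}\Big(\frac23\Big)^n=\frac5{24}\Big(\frac43\Big)^n .$$

Since $C_0$ is bounded by an absolute constant, Theorem 6 finishes the proof. ∎

### E.2 Proof of Theorem 7(b)

Let $N=2k$, and let $E_\epsilon$ be block diagonal with $k$ blocks $\begin{pmatrix}1&0\\1&\epsilon\end{pmatrix}$. Let $X$ be an invertible $N\times N$ matrix with no zero in its first row. Let $\Delta_\epsilon$ be the positive diagonal matrix that normalizes the columns of $E_\epsilon X$. It is continuous in $(\epsilon,X)$, including at $\epsilon=0$. For small $\epsilon>0$ define

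$$\Phi=[\,I,\ B\,],\qquad B=E_\epsilon X\Delta_\epsilon.$$

Its frame bounds lie in $[1,N+1]$. Take the columns of $B$ as the basis, and let $\mathcal T$ list the columns of $I$ in order. Then (10) gives

$$P_{\mathcal{TT}}=E_\epsilon H_\epsilon^{-1}E_\epsilon^\top,\qquad H_\epsilon=E_\epsilon^\top E_\epsilon+X^{-\top}\Delta_\epsilon^{-2}X^{-1}.$$

Hence $A=E_\epsilon L_\epsilon$, where $L_\epsilon$ is the lower Cholesky factor of $H_\epsilon^{-1}$. The matrix $H_0$ is positive definite, so $L_\epsilon\to L_0$ as $\epsilon\to0$.

*Choice of $X$.* We require every minor of $X$ and every entry $(L_0)_{j+1,j}$ to be nonzero. First take $X$ upper triangular, with ones on and above the diagonal. Then $X^{-1}$ is bidiagonal and $E_0^\top E_0$ is diagonal, so $H_0$ is tridiagonal with nonzero off-diagonal entries. Let $H'$ be its principal submatrix on the indices greater than $j$. Since $H_0L_0$ is upper triangular,

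$$(L_0)_{j+1,j}=-(L_0)_{jj}\,(H_0)_{j+1,j}\,(H'^{-1})_{11}\ne0.$$

These inequalities persist under small perturbations of $X$, and a generic perturbation makes all minors nonzero. Fix such an $X$.

The columns of $E_0X$ have no zero entries. No two are parallel, because the minors of $X$ on rows $1$ and $3$ are nonzero. The coherence of $\Phi$ therefore stays bounded away from $1$ as $\epsilon\to0$.

*Determinants and singular values.* Every set of $N$ columns of $\Phi$ corresponds to a square submatrix $B'$ of $B$, possibly empty, obtained by deleting the rows covered by the chosen columns of $I$. Its determinant is $\pm\det B'$, and the norm of its inverse is comparable to $1+\|B'^{-1}\|$.

Suppose $B'$ uses $l$ complete row pairs $\{2i-1,2i\}$. Then $B'=E'X'$, where $E'$ is block diagonal with $l$ copies of the $2\times2$ block above and ones elsewhere on the diagonal. As $\epsilon\to0$, the matrix $X'$ tends to a square submatrix of $X\Delta_0$, in which an unpaired row $2i$ is replaced by row $2i-1$. This limit is invertible.

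Thus $|\det B'|\asymp\epsilon^l$. The inverse of $B'$ is bounded if $l=0$ and has norm of order $1/\epsilon$ otherwise. Consequently $\sigma\asymp\epsilon$ and $\kappa\asymp\epsilon^{-k}$.

*The gain.* From $A=E_\epsilon L_\epsilon$ we obtain

$$A_{2i-1,2i-1}\asymp1,\qquad A_{2i,2i}\asymp\epsilon,\qquad A_{2i,2i-1}\to(L_0)_{2i-1,2i-1},\qquad A_{2i+1,2i}\to(L_0)_{2i+1,2i}.$$

Both limits are nonzero. Keeping only the term $i=j-1$ in (5) gives

$$\rho\ge R_N\ge\frac{\prod_{j<N}|A_{j+1,j}|}{\prod_{j\le N}A_{jj}}\asymp\epsilon^{-k}.$$

Theorem 6 bounds both gains below by a multiple of $\epsilon^{-k}$. Inequality (4) and Corollary 5 bound them above by a multiple of $\kappa\asymp\epsilon^{-k}$. ∎
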